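\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tstop}{T_{\mathrm{stop}}}

\title{Dry-Friction Inertial Dynamics without the Interior Condition:\\
Exact Stabilization Criteria and Uniform Stopping Times}
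\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inclusion
$$
\ddot x(t)+\gamma\dot x(t)+\partial\phi(\dot x(t))+\nabla f(x(t)+\beta\dot x(t))\ni0
$$
on a real Hilbert space, where $\phi$ is a dry-friction potential. A trajectory is known to stop in finite time when its terminal force $p=-\nabla f(x_\infty)$ is interior to $C=\partial\phi(0)$. We replace this hypothesis by a spectral condition on the normal cone to $C$ at $p$, which is vacuous at interior points. For a positively homogeneous $\phi$, it suffices that $(\gamma+\beta\lambda)^2<4\lambda$ for every curvature $\lambda=\ip{\nabla^2f(x_\infty)n}{n}$ in a unit normal direction $n$. At regular boundary points, and in particular for $\phi=r\norm\cdot$, this inequality is necessary and sufficient for all trajectories with limit $x_\infty$ to stop. On the class $m\,\Id\preceq\nabla^2f\preceq L\,\Id$, and for every shape of $C$, all trajectories stop if and only if $\gamma+\beta m<2\sqrt m$ and $\gamma+\beta L<2\sqrt L$. The stopping time then has an a priori bound that involves neither the dimension nor the distance from $p$ to the boundary. We also obtain a finite convergence criterion for the proximal discretization and a global comparison with explicit Hessian-driven damping, both without an interior condition.
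\end{abstract}

\tableofcontents

\section{Introduction}

Dry friction can bring an inertial system to rest after a finite time, which viscous damping alone cannot do. Adly, Attouch, and Cabot \cite{AAC} proved this for nonlinear oscillators whose terminal force lies in the interior of the static friction set. Inertial algorithms with dry friction, and their combination with Hessian-driven damping, were then studied in \cite{BC,AA20,AA21}.

Adly \cite{Adly} recently added dry friction to the implicit Hessian-driven model of Alecsa, L\'aszl\'o, and Pin\c ta \cite{ALP}. The resulting system is
\begin{equation}\tag{IH$_\beta$}\label{IH}
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0,
\qquad \gamma>0,\quad\beta\ge0 .
\end{equation}
He proves that each trajectory converges to a point $x_\infty$ with $p:=-\nabla f(x_\infty)\in C:=\partial\phi(0)$, and that it stops in finite time if $p\in\operatorname{int}C$ \cite[Theorems 2.9 and 2.12]{Adly}. This hypothesis concerns an unknown limit, and the accompanying bound on the stopping time degenerates as $p$ approaches the boundary. On the boundary, a trajectory may or may not stop. Characterizing the two cases is the first open question of \cite[Section 7]{Adly}.

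The closest earlier work on the boundary case is due to Cabot \cite{Cabot}. In finite dimension and without Hessian damping, he proves an alternative between finite-time and exponential convergence. For Euclidean dry friction combined with viscous friction, he also finds a critical viscosity below which every solution stops. The idea that weak damping forces stabilization on the boundary is therefore not new. Related results concern chains of oscillators \cite{DM} and the wave equation \cite{BCD}. Our contribution is to treat arbitrary convex friction sets in Hilbert space, to identify the exact threshold, and to bound the stopping time uniformly. To our knowledge, these results are new in this generality even for $\beta=0$.

We describe them when $\phi$ is the support function $\sigma_C$ of $C$. Let $K$ be the normal cone to $C$ at $p$, let $K^\circ$ be its polar, and let $A=\nabla^2f(x_\infty)$. Our main result, Theorem~\ref{thm:main}, says that the trajectory stops unless
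$$
\bigl(\mu^2\Id-\mu(\gamma\Id+\beta A)+A\bigr)z\in K^\circ
\qquad\text{for some }\mu\ge0\text{ and }z\in K\setminus\{0\}.
$$
The interior condition is the case $K=\{0\}$. In particular, the trajectory stops if
\begin{equation}\label{U}
(\gamma+\beta\lambda)^2<4\lambda
\end{equation}
for $\lambda=\ip{An}{n}$ and every unit vector $n\in K$. Neither convexity of $f$ nor smoothness of $C$ is assumed, and the theorem also covers nonhomogeneous potentials.

Our second result is a converse. If $p$ is a regular boundary point and \eqref{U} fails, even by equality, some trajectory converges to $x_\infty$ without stopping (Theorem~\ref{thm:exact}). For the model law $\phi=r\norm\cdot$ of \cite{Adly}, this classifies all equilibria. For arbitrary $C$, Theorem~\ref{thm:arrival} characterizes the individual trajectories that stop by their direction of arrival.

Our third result makes no assumption on the limit. Suppose that $m\,\Id\preceq\nabla^2f\preceq L\,\Id$ and that \eqref{U} holds at $\lambda=m$ and $\lambda=L$. Then every trajectory stops. If $r\B\subseteq C\subseteq R\B$, where $\B$ is the closed unit ball, then
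$$
\Tstop\le c\Bigl[(R/r)^8+\log\bigl(1+(1+rH)\E_0/r^2\bigr)\Bigr].
$$
Here $\E_0$ is the initial energy, $H$ is a Lipschitz constant of the Hessian, and $c$ depends only on $\gamma,\beta,m,L$. The range of parameters is optimal for every $C$ (Theorem~\ref{thm:uniform}).

The proof in \cite{Adly} uses a differential inequality for the speed, which gives no extinction once the margin vanishes. At a corner of $C$, there is also no preferred direction on which to project the equation. We instead average the equation against a positive, almost exponential weight adapted to the remaining length. Averaging preserves the two cone constraints, and dry friction keeps the averages from converging weakly to zero. The argument is inspired by the Pringsheim--Landau principle that the Laplace transform of a positive function has a real dominant singularity.

Section~\ref{sec:cont} proves the stabilization criteria, and Section~\ref{sec:uniform} the uniform bound. Sections~\ref{sec:comp} and~\ref{sec:disc} treat the explicit model and the proximal algorithm. The construction needed for the converse is in the appendix.

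\section{Finite-Time Stabilization of the Continuous Dynamics}\label{sec:cont}

\subsection{Setting and Preliminary Estimates}

Let $\Hc$ be a real Hilbert space. The hypotheses of \cite{Adly} are in force throughout.

\begin{assumption}\label{ass:basic}
The function $f\in C^1(\Hc)$ is bounded below, and $\nabla f$ is Lipschitz on bounded sets. The potential $\phi:\Hc\to[0,+\infty]$ is convex and lower semicontinuous, $\phi(0)=0$, and $C=\partial\phi(0)$ contains $r\B$ for some $r>0$.
\end{assumption}

Write $v=\dot x$ and $y=x+\beta v$. We start from the following known result.

\begin{theorem}[{\cite[Theorems 2.6 and 2.9]{Adly}}]\label{thm:known}
For initial data in $\Hc\times\operatorname{Dom}(\partial\phi)$, system \eqref{IH} has a unique global strong solution. Its velocity is locally Lipschitz, and $\dot v+\gamma v+\xi+\nabla f(y)=0$ with $\xi\in\partial\phi(v)$ almost everywhere. The energy
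$$
\E=f(y)-\inf f+\tfrac{1+\beta\gamma}2\norm v^2+\beta\phi(v)
\quad\text{satisfies}\quad
\dot\E=-\beta\norm{\dot v}^2-\gamma\norm v^2-\ip\xi v .
$$
With $\E_0=\E(0)$, one has $\int_0^\infty\norm v\le\E_0/r$. Moreover $v(t)\to0$, $x(t)\to x_\infty$, and $p=-\nabla f(x_\infty)\in C$.
\end{theorem}

We also use the convex chain rule \cite[Lemme 3.3]{Brezis}. If $g$ is proper, convex, and lower semicontinuous, $v\in W^{1,2}$, $\eta\in L^2$, and $\eta\in\partial g(v)$ almost everywhere, then $g(v)$ is absolutely continuous with derivative $\ip\eta{\dot v}$.

For a given trajectory, set
$$
w(t)=x_\infty-x(t)=\int_t^\infty v,\qquad
\ell(t)=\int_t^\infty\norm v,\qquad
\Tstop=\inf\{t\ge0:\ell(t)=0\}\in[0,+\infty].
$$
We say that the trajectory \emph{stops} if $\Tstop<+\infty$. The normal cone and its polar are
$$
K=N_C(p)=\{z:\ip{q-p}z\le0\ \ \forall q\in C\},\qquad
K^\circ=\{\zeta:\ip\zeta z\le0\ \ \forall z\in K\}.
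$$
Put $g=\phi-\ip p\cdot$, $\eta=\xi-p$, and $F=-\gamma v-\nabla f(y)+\nabla f(x_\infty)$. Then $g\ge0=g(0)$ and
\begin{equation}\label{eq:reduced}
\dot v+\eta=F,\qquad\eta\in\partial g(v),\qquad\norm F\le\Lambda(\ell+\norm v).
\end{equation}
Here $\Lambda=\gamma+(1+\beta)L$, and $L$ is a Lipschitz constant of $\nabla f$ on a closed ball containing the curve $y$. The letter $c$ denotes positive constants that may change from line to line.

The first lemma is a version of the smoothing effect of Br\'ezis \cite[Chapter III]{Brezis}.

\begin{lemma}\label{lem:smooth}
There is $M=M(\gamma,\beta,L)$ such that, for every $a\ge0$,
$$
\norm{v(t)}+\norm{\dot v(t)}+\norm{\eta(t)}\le M\ell(a)\qquad\text{for almost every }t\ge a+3 .
$$
\end{lemma}

\begin{proof}
Since $\ell$ is nonincreasing, it suffices to consider $t\in[a+3,a+4]$. From \eqref{eq:reduced},
\begin{equation}\label{eq:kin}
\tfrac12\tfrac d{dt}\norm v^2+g(v)\le\ip Fv ,
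\end{equation}
and hence $\frac d{dt}\norm v\le\norm F$. We have $\int_a^{a+4}\norm F\le5\Lambda\ell(a)$, and $\norm{v(t_1)}\le\ell(a)$ for some $t_1\in[a,a+1]$. Therefore $\norm v+\norm F\le c\,\ell(a)$ on $[a+1,a+4]$.

Integrating \eqref{eq:kin} gives $t_2\in[a+1,a+2]$ with $g(v(t_2))\le c\,\ell(a)^2$. By the chain rule,
$$
\tfrac d{dt}g(v)=\ip{F-\dot v}{\dot v}\le\tfrac12\norm F^2-\tfrac12\norm{\dot v}^2 .
$$
Thus $v$ has a point of differentiability $t_3\in(a+2,a+3)$ with $\norm{\dot v(t_3)}\le c\,\ell(a)$.

Let $Z=(x,v)$. Monotonicity of $\partial\phi$ and Gronwall's inequality give
$$
\norm{Z(t+s)-Z(t)}\le e^{c(t-t_3)}\norm{Z(t_3+s)-Z(t_3)}\qquad(t\ge t_3,\ s>0).
$$
Dividing by $s$ and letting $s\downarrow0$ bounds $\dot v$. The bound on $\eta=F-\dot v$ follows.
\end{proof}

Consequently,
\begin{equation}\label{eq:delta}
\delta(t):=\operatorname*{ess\,sup}_{s\ge t}\norm{\eta(s)}\le M\ell(t-3)\quad(t\ge3),\qquad\delta(t)\to0 .
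\end{equation}
For $q\in C$, monotonicity gives $\ip{q-p}v\le\ip\eta v\le\delta\norm v$. The choice $q=rv/\norm v$ gives $\ip pv\ge(r-\delta)\norm v$. After integration over $[t,+\infty)$,
\begin{equation}\label{eq:cone}
\ip{q-p}{w(t)}\le\delta(t)\ell(t)\quad(q\in C),\qquad
\ip p{w(t)}\ge(r-\delta(t))\,\ell(t).
\end{equation}

\subsection{Direction of Arrival}

Suppose that $\phi$ is positively homogeneous, that is, $\phi=\sigma_C$. Then $\xi\in\partial\phi(v)$ means that $\xi\in C$ and $v\in N_C(\xi)$. In particular,
$$
\eta\in K^\circ,\qquad g(v)=\ip\eta v,\qquad K=\{g=0\}.
$$
The interior condition says that $g$ has a positive lower bound on the whole unit sphere. The next theorem shows that only the directions used by the trajectory matter.

\begin{theorem}\label{thm:arrival}
Let $\phi=\sigma_C$. Consider a nonconstant trajectory, and set $u=v/\norm v$ whenever $v\ne0$.
\begin{enumerate}
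\item[(i)] If $\Tstop<+\infty$, there is $c>0$ such that $\norm{v(t)}\ge c(\Tstop-t)$ and $g(u(t))\ge c$ for all $t<\Tstop$ close to $\Tstop$.
\item[(ii)] If $\Tstop=+\infty$, then $g(u(t))\to0$, and $\norm{x(t)-x_\infty}\ge e^{-ct}$ for some $c>0$ and all large $t$.
\end{enumerate}
Thus the trajectory stops if and only if $\liminf_{t\uparrow\Tstop}g(u(t))>0$.
\end{theorem}

\begin{proof}
Let $\Pi_K$ be the projection onto $K$. We claim that $\norm z\le c(\norm{\Pi_Kz}+g(z))$ on $\Hc$. Otherwise there are unit vectors $z_j\rightharpoonup z$ with $\Pi_Kz_j\to0$ and $g(z_j)\to0$. Weak lower semicontinuity gives $z\in K$, so
$\norm z^2=\lim\ip{z_j}z\le\lim\ip{\Pi_Kz_j}z=0$.
This contradicts $\ip p{z_j}\ge r-g(z_j)\to r$.

For a unit vector $n\in K$, one has $\frac d{dt}\ip vn\ge-\norm F$. Integrate from $t$ to a time $s\in[t,t+1]$ at which $\norm{v(s)}\le\ell(t)$. This gives $\ip{v(t)}n\le(1+2\Lambda)\ell(t)$. Hence $\norm{\Pi_Kv}\le(1+2\Lambda)\ell$, and the claim yields
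\begin{equation}\label{eq:vlg}
\norm v\le c_1\bigl(\ell+g(v)\bigr).
\end{equation}

Suppose that $\Tstop=+\infty$. We have $g(v)\le\delta(a)\norm v$ almost everywhere on $[a,+\infty)$, hence everywhere by continuity. Thus $g(u)\to0$, and \eqref{eq:vlg} gives $\dot\ell\ge-2c_1\ell$ for large $t$. Together with \eqref{eq:cone}, this proves (ii).

Suppose now that $T=\Tstop<+\infty$, and put $c_2=1/(2c_1)$. Choose $t_0<T$ such that $\norm F\le c_2/2$ and $\norm v\le c_2^2/4$ on $[t_0,T]$. Where $g(v)>\ell$, we have $v\neq0$ and $\norm\eta\ge g(u)\ge c_2$ by \eqref{eq:vlg}. At almost every such time in $[t_0,T]$,
$$
\tfrac d{dt}\bigl(g(v)-\ell\bigr)=\ip\eta{F-\eta}+\norm v<0 .
$$
If $g(v)\le\ell$ at some $t_1\in[t_0,T)$, this inequality therefore persists until $T$. Then $\dot\ell\ge-2c_1\ell$ on $[t_1,T]$, which is incompatible with $\ell(t_1)>0=\ell(T)$. Hence $v\ne0$ and $g(u)\ge c_2$ on $[t_0,T)$. On this interval $\frac d{dt}\norm v=\ip Fu-g(u)\le-c_2/2$, which proves (i).
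\end{proof}

\subsection{A Spectral Criterion on the Normal Cone}

We return to a general potential $\phi$. The following hypothesis identifies the linear part of the dynamics at the limit.

\begin{assumption}\label{ass:second}
The gradient $\nabla f$ is Fr\'echet differentiable at $x_\infty$, with derivative $A$. There is a bounded linear operator $B$ such that
$$
\dist(\xi-p-Bv,K^\circ)=o(\norm v)\qquad\text{as }(v,\xi)\to(0,p)\text{ with }\xi\in\partial\phi(v).
$$
\end{assumption}

The second condition holds with $B=0$ if $\phi=\sigma_C$. It holds with $B=\nabla^2\phi_1(0)$ if $\phi=\sigma_C+\phi_1$, where $\phi_1$ is convex, of class $C^2$, and minimal at $0$. It holds for every $\phi$ if $p\in\operatorname{int}C$, since then $K^\circ=\Hc$. Define
$$
D=\gamma\Id+\beta A+B,\qquad Q(\mu)=\mu^2\Id-\mu D+A .
$$

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:second}, either the trajectory stops, or
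\begin{equation}\label{eq:crit}
Q(\mu)z\in K^\circ\qquad\text{for some }\mu\ge0\text{ and some }z\in K\setminus\{0\}.
\end{equation}
In particular, the trajectory stops if
\begin{equation}\label{eq:under}
\ip{Dn}n^2<4\ip{An}n\qquad\text{for every unit vector }n\in K .
\end{equation}
\end{theorem}

The proof uses two lemmas. The first provides a weight that behaves like $e^{\mu t}$ when integrated against a given function. The length of the interval does not depend on that function.

\begin{lemma}\label{lem:weight}
There is an absolute constant $c_*$ with the following property. Let $0<\varepsilon<1$ and $\tau_\varepsilon=c_*\varepsilon^{-2}$, and let $\ell$ be continuous and positive on $[0,\tau_\varepsilon]$. Then there are $\mu\in\R$ and a nonnegative $\psi\in C_c^\infty(0,\tau_\varepsilon)$ such that, with $\omega=\sqrt{1+\mu^2}$,
$$
\int\psi\ell=1,\qquad
\int\Bigl(\frac{|\dot\psi-\mu\psi|}\omega+\frac{|\ddot\psi-\mu^2\psi|}{\omega^2}\Bigr)\ell\le\varepsilon .
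$$
\end{lemma}

\begin{proof}
Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with integral one, and let $0<\alpha<1$. On $(0,\pi/\alpha^2)$, define $b$ and $\theta$ by
$$
b(t)=(\sin\alpha^2t)^{1/\alpha^2},\qquad\sinh\theta(t)=\cot\alpha^2t .
$$
The map $\theta$ is a diffeomorphism onto $\R$, and $\dot b=b\sinh\theta$, $\dot\theta=-\alpha^2\cosh\theta$. For $s\in\R$, the function $\psi_s=b\,\chi((\theta-s)/\alpha)$ has compact support, and
\begin{align*}
\dot\psi_s&=b\,[\chi\sinh\theta-\alpha\chi'\cosh\theta],\\
\ddot\psi_s&=b\,[\chi\sinh^2\theta-(2\alpha-\alpha^3)\chi'\sinh\theta\cosh\theta+\alpha^2(\chi''-\chi)\cosh^2\theta].
\end{align*}
If $|\theta-s|\le\alpha$, then $\cosh\theta\le3\cosh s$ and $|\sinh\theta-\sinh s|\le3\alpha\cosh s$. Hence, for some $c_0\ge1$ depending only on $\chi$,
$$
E_s:=\frac{|\dot\psi_s-\psi_s\sinh s|}{\cosh s}+\frac{|\ddot\psi_s-\psi_s\sinh^2s|}{\cosh^2s}
\le c_0\alpha\,b\,\mathbf 1_{\{|\theta-s|\le\alpha\}} .
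$$
Take $\alpha=\varepsilon/(2c_0)$ and $c_*=4\pi c_0^2$, so that $\pi/\alpha^2=\tau_\varepsilon$. By Fubini's theorem,
$$
\iint E_s\ell\,dt\,ds\le2c_0\alpha^2\int b\ell\,dt=\varepsilon\iint\psi_s\ell\,dt\,ds .
$$
Thus $\int E_s\ell\le\varepsilon\int\psi_s\ell$ for some $s$. Set $\mu=\sinh s$ and $\psi=\psi_s/\int\psi_s\ell$.
\end{proof}

We now apply this weight to the dynamics. Let $\mathcal R=\nabla f(y)-\nabla f(x_\infty)-A(y-x_\infty)$.

\begin{lemma}\label{lem:avg}
Let $0<\varepsilon<1$ and $a\ge3$. Suppose that $\ell>0$ and $\norm{\mathcal R}\le\varepsilon(\ell+\norm v)$ on $[a,a+\tau_\varepsilon]$. Let $\mu,\omega,\psi$ be given by Lemma~\ref{lem:weight} on this interval, and set $z=\int\psi w$. Then
\begin{gather}
\norm z\le1,\qquad\ip pz\ge r-\delta(a),\qquad\ip{q-p}z\le\delta(a)\quad(q\in C),\label{eq:a1}\\
\mu\ge-\varepsilon\omega,\qquad\int\psi\norm v\le2\omega,\label{eq:a2}\\
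\Bigl\lVert Q(\mu)z-\int\psi\,(\eta-Bv)\Bigr\rVert\le(4+\norm D)\,\varepsilon\omega^2 .\label{eq:a3}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:a1} follow from $\norm w\le\ell$ and \eqref{eq:cone}. The nonnegative number $\int\psi\norm v=\int\dot\psi\ell$ differs from $\mu$ by at most $\varepsilon\omega$, which gives \eqref{eq:a2}. Since $v=-\dot w$ and $y-x_\infty=\beta v-w$, equation \eqref{eq:reduced} reads
$$
\eta-Bv=\ddot w+D\dot w+Aw-\mathcal R .
$$
Integration by parts yields
$$
\int\psi\,(\eta-Bv)-Q(\mu)z=\int(\ddot\psi-\mu^2\psi)w-D\int(\dot\psi-\mu\psi)w-\int\psi\mathcal R .
$$
The three terms have norms at most $\varepsilon\omega^2$, $\norm D\varepsilon\omega$, and $\varepsilon(1+2\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\ell>0$ on $[0,+\infty)$, and let $\varepsilon_j\downarrow0$. By \eqref{eq:delta} and Assumption~\ref{ass:second}, there are times $a_j\to+\infty$ such that, almost everywhere on $[a_j,+\infty)$,
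$$
\norm{\mathcal R}\le\varepsilon_j(\ell+\norm v),\qquad\dist(\eta-Bv,K^\circ)\le\varepsilon_j\norm v .
$$
Lemma~\ref{lem:avg} provides $\mu_j,\omega_j,z_j$. By \eqref{eq:a2} and \eqref{eq:a3},
\begin{equation}\label{eq:lim}
\omega_j^{-2}\ip{Q(\mu_j)z_j}n\le(6+\norm D)\,\varepsilon_j\norm n\qquad(n\in K).
\end{equation}
Along a subsequence, $z_j\rightharpoonup z$ and, by \eqref{eq:a2}, $\mu_j\to\mu\in[0,+\infty]$. From \eqref{eq:a1} we get $z\in K$ and $\ip pz\ge r$, so $z\ne0$.

If $\mu=+\infty$, then $\omega_j^{-2}Q(\mu_j)\to\Id$ in norm, and \eqref{eq:lim} with $n=z$ gives $\norm z^2\le0$. Hence $\mu$ is finite, and the limit of \eqref{eq:lim} is \eqref{eq:crit}. Finally, \eqref{eq:crit} implies $\mu^2-\mu\ip{Dn}n+\ip{An}n\le0$ for $n=z/\norm z$, which \eqref{eq:under} excludes.
\end{proof}

\begin{remark}
Since $C$ has interior points, $K=\{0\}$ exactly when $p\in\operatorname{int}C$. In that case Assumption~\ref{ass:second} is not needed. Indeed, if $\ell$ never vanished, \eqref{eq:cone} would place the weak cluster points of $w/\ell$ in $K\setminus\{0\}$. This recovers the stabilization result of \cite{Adly}.
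\end{remark}

\subsection{Exactness of the Criterion}

The converse concerns boundary points of the following type.

\begin{definition}
A boundary point $p$ of $C$ is \emph{regular} if $C$ coincides near $p$ with $C_0+\kappa\B$, for some $\kappa>0$ and some bounded closed convex set $C_0$.
\end{definition}

At such a point the unit normal $n$ is unique, and $p-\kappa n\in C_0$. All boundary points of a ball are regular. So are the relative interior points of the facets of a polyhedron.

\begin{theorem}\label{thm:exact}
Let $\phi=\sigma_C$, and suppose that $f$ has a Lipschitz Hessian near $\bar x$. Suppose that $p=-\nabla f(\bar x)$ is a regular boundary point of $C$ with unit normal $n$, and set $\lambda=\ip{\nabla^2f(\bar x)n}n$. Then all trajectories converging to $\bar x$ stop if and only if
$$
(\gamma+\beta\lambda)^2<4\lambda .
$$
If this inequality fails, let $\mu>0$ be the largest root of $\mu^2-(\gamma+\beta\lambda)\mu+\lambda=0$. Then, for some $\rho>0$, there is a trajectory with
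$$
(x(t)-\bar x,v(t))=\rho e^{-\mu t}(-n,\mu n)+O(e^{-5\mu t/4}).
$$
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:main}. The trajectory is constructed in Appendix~\ref{app}.

The interior condition is preserved when the friction set is enlarged. At an arbitrary point, corners included, \eqref{eq:under} is the exact condition for stabilization to have this robustness.

\begin{corollary}
Suppose that $f$ has a Lipschitz Hessian near $\bar x$ and that $p=-\nabla f(\bar x)\in C$. For each $\varepsilon>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Inequality \eqref{U} holds for $\lambda=\ip{\nabla^2f(\bar x)n}n$ and every unit vector $n\in N_C(p)$.
\item[(ii)] For every closed convex set $C'$ with $C\subseteq C'\subseteq C+\varepsilon\B$, all trajectories for the potential $\sigma_{C'}$ that converge to $\bar x$ stop.
\end{enumerate}
\end{corollary}

\begin{proof}
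Since $N_{C'}(p)\subseteq N_C(p)$, Theorem~\ref{thm:main} shows that (i) implies (ii). If (i) fails for $n$, take $C'=C+\frac\varepsilon2(\B-n)$. This set is closed because $\B$ is weakly compact, and $n\in N_{C'}(p)$. Near $p$ it coincides with $C_0+\frac\varepsilon2\B$, where $C_0=\bigl(C\cap(p+(1+\varepsilon)\B)\bigr)-\frac\varepsilon2n$. By Theorem~\ref{thm:exact}, (ii) fails.
\end{proof}

\begin{remark}
If $\beta\gamma\ge1$, inequality \eqref{U} never holds. If $0<\beta\gamma<1$, it means that $\lambda>0$ and $|\beta\sqrt\lambda-1|<\sqrt{1-\beta\gamma}$. Hessian damping can thus prevent stopping in stiff directions.

This agrees with the experiment in \cite[Section 6.4]{Adly}, where no stop is detected for $f=x_1^4+5x_2^2-4x_1-10x_2+8$, $\gamma=1$, $\beta=1/2$, and $\phi=\norm\cdot/10$. There \eqref{U} reads $|\lambda-6|<4\sqrt2$. When $p$ lies on the first axis, $\lambda=12(1\pm\frac1{40})^{2/3}>6+4\sqrt2$, so trajectories that never stop do exist. When $p$ lies on the second axis, $\lambda=10$ and there are none.
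\end{remark}

\begin{remark}
At a corner, the alternative \eqref{eq:crit} gives more than \eqref{eq:under}. Take $\Hc=\R^2$, $\phi=\norm\cdot_1$, $\beta=0$, $p=(1,1)$, and a quadratic $f$ with $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $K=\R_+^2$, and \eqref{eq:under} reads $\gamma^2<8$. Pairing \eqref{eq:crit} with $(1,1)$ gives $\mu^2-\gamma\mu+3\le0$, so stabilization holds for $\gamma^2<12$. This threshold is exact, since $x_\infty-e^{-\mu t}(1,1)$ is a trajectory whenever $\mu^2-\gamma\mu+3=0$.
\end{remark}

\section{A Uniform Bound on the Stopping Time}\label{sec:uniform}

We now give a condition that can be checked without knowing the limit.

\begin{assumption}\label{ass:convex}
One has $\phi=\sigma_C$, $f\in C^2(\Hc)$, and $m\,\Id\preceq\nabla^2f\preceq L\,\Id$ with $m>0$. The Hessian is Lipschitz on bounded sets, and $H$ denotes its Lipschitz constant on $\{f\le\min f+\E_0\}$.
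\end{assumption}

In this section, the constants $c$ depend only on $\gamma,\beta,m,L$.

\begin{theorem}\label{thm:uniform}
Suppose that Assumption~\ref{ass:convex} holds and that
\begin{equation}\label{eq:window}
\gamma+\beta m<2\sqrt m,\qquad\gamma+\beta L<2\sqrt L .
\end{equation}
Then every trajectory stops. With $P=\max\bigl\{r,\min\{\sup_{q\in C}\norm q,\sqrt{2L\E_0}\}\bigr\}$,
\begin{equation}\label{eq:bound}
\Tstop\le c\Bigl[\Bigl(\frac Pr\Bigr)^8+\log\Bigl(1+\frac{(1+rH)\E_0}{r^2}\Bigr)\Bigr].
\end{equation}
Conversely, suppose that \eqref{eq:window} fails. Then, for every friction set $C\ne\Hc$, some quadratic $f$ satisfying Assumption~\ref{ass:convex} has a trajectory that never stops.
\end{theorem}

For $\phi=r\norm\cdot$ one has $P=r$, and the bound is logarithmic in the data. Condition \eqref{eq:window} holds, for instance, when $\gamma<\sqrt m$ and $\beta\le1/\sqrt L$.

We first need exponential decay, as in \cite{Cabot}, but with constants independent of $C$ and of the trajectory.

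\begin{lemma}\label{lem:decay}
Under Assumption~\ref{ass:convex}, $\ell(t+s)\le c\,e^{-s/c}\ell(t)$ for all $t,s\ge0$.
\end{lemma}

\begin{proof}
Set $G=\norm v^2+\norm{\dot v}^2$ and $J(t)=\int_t^\infty G$. Fix a time $t$ at which the equation holds. Put $q=\xi(t)\in C$, $f_q=f+\ip q\cdot$, and $\phi_q=\phi-\ip q\cdot\ge0$. Then
$$
\phi_q(v(t))=0,\qquad\nabla f_q(y(t))=-\dot v(t)-\gamma v(t).
$$
The nonnegative function
$$
\E^q=f_q(y)-\min f_q+\tfrac{1+\beta\gamma}2\norm v^2+\beta\phi_q(v)
$$
differs from $\E+\ip qx$ by a constant. Since $\ip{\xi-q}v\ge0$, its derivative is at most $-\gamma\norm v^2-\beta\norm{\dot v}^2$. Strong convexity gives $f_q-\min f_q\le\norm{\nabla f_q}^2/(2m)$, so $\E^q(t)\le cG(t)$. Therefore
$$
\int_t^\infty\bigl(\gamma\norm v^2+\beta\norm{\dot v}^2\bigr)\le cG(t).
$$
If $\beta=0$, we use in addition
$$
\tfrac d{ds}\Bigl[\phi_q(v)+\tfrac\gamma2\norm v^2+\ip{\nabla f_q(x)}v\Bigr]\le-\norm{\dot v}^2+L\norm v^2 .
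$$
The bracket is at most $cG(t)$ at $s=t$, and its lower limit at infinity is nonnegative.

In both cases $J\le cG=-c\dot J$ almost everywhere. Lemma~\ref{lem:smooth} then gives $J(t+3+s)\le c\,e^{-s/c}\ell(t)^2$ for all $t,s\ge0$. To conclude, use $\ell(a)\le\sum_{j\ge0}J(a+j)^{1/2}$ and the monotonicity of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We replace the weak limit in Theorem~\ref{thm:main} by a mean of finitely many averages. Here $B=0$, and $\widehat Q(\mu)=Q(\mu)/(1+\mu^2)$ is self-adjoint. The concave function $4\lambda-(\gamma+\beta\lambda)^2$ is positive at $m$ and $L$, hence on $[m,L]$. By the spectral theorem,
\begin{equation}\label{eq:coerc}
c^{-1}\Id\preceq\widehat Q(\mu)\preceq c\,\Id\qquad(\mu\in\R).
\end{equation}
Moreover, $\widehat Q$ is $c$-Lipschitz as a function of $\arctan\mu$. We also have $\norm p\le P$, because $p\in C$ and $\norm p^2\le2L(f(x_\infty)-\min f)\le2L\E_0$.

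Let $N\ge2$ be an integer, $\varepsilon=1/N$, and $\tau=\tau_\varepsilon=c_*N^2$. By \eqref{eq:delta} and Lemma~\ref{lem:decay}, there is $S\in[3,c\log N]$ such that
\begin{equation}\label{eq:gap}
\delta(t+S)\le\varepsilon\ell(t)\qquad(t\ge0).
\end{equation}
The curve $y$ and its limit lie in the convex set $\{f\le\min f+\E_0\}$. For $t\ge a\ge3$, Taylor's formula and Lemma~\ref{lem:smooth} thus give $\norm{\mathcal R}\le cH\ell(a-3)(\ell+\norm v)$. Since $\ell(a-3)\le c\,e^{-a/c}\E_0/r$, we can choose
$$
3\le a_0\le c\log N+c\log\bigl(1+(1+rH)\E_0/r^2\bigr)
$$
such that $\delta(a_0)\le r/2$ and $\norm{\mathcal R}\le\varepsilon(\ell+\norm v)$ on $[a_0,+\infty)$.

Set $a_i=a_0+i(\tau+S)$, and suppose that $\ell(a_{N^2})>0$. For $0\le i<N^2$, Lemma~\ref{lem:avg} on $[a_i,a_i+\tau]$ provides $\mu_i,\psi_i,z_i$. Let $i<j$. For almost every $t\in[a_i,a_i+\tau]$ we have $\xi(t)\in C$, so \eqref{eq:a1} and \eqref{eq:gap} give
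$$
\ip{\eta(t)}{z_j}\le\delta(a_j)\le\varepsilon\ell(t).
$$
Multiply by $\psi_i$, integrate, and use \eqref{eq:a3}. The result is
$$
\ip{\widehat Q(\mu_i)z_i}{z_j}\le c/N\qquad(i<j).
$$

By the pigeonhole principle, there is a set $I$ of $N$ indices for which the numbers $\arctan\mu_i$ lie in one interval of length $\pi/N$. Let $\widehat Q_*$ be one of the corresponding operators. It is self-adjoint, so $\ip{\widehat Q_*z_i}{z_j}\le c/N$ for all distinct $i,j\in I$. Each of the $N$ diagonal terms is at most $c$. Hence the mean $\bar z=N^{-1}\sum_{i\in I}z_i$ satisfies $\ip{\widehat Q_*\bar z}{\bar z}\le c/N$.

On the other hand, $\ip p{\bar z}\ge r/2$ by \eqref{eq:a1}, so $\norm{\bar z}\ge r/(2P)$. With \eqref{eq:coerc}, this forces $N\le c(P/r)^2$. For the first integer $N\ge2$ above this bound, we conclude that $\Tstop\le a_{N^2}\le a_0+cN^4$. This is \eqref{eq:bound}.

For the converse, let $\lambda\in\{m,L\}$ violate \eqref{U}, and let $\mu>0$ solve $\mu^2-(\gamma+\beta\lambda)\mu+\lambda=0$. Choose a boundary point $p$ of $C$ and a unit vector $n\in N_C(p)$. For $f=\frac\lambda2\norm\cdot^2$, the curve $x(t)=-p/\lambda-e^{-\mu t}n$ solves \eqref{IH} with $\xi\equiv p$.
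\end{proof}

\section{Comparison with Explicit Hessian-Driven Damping}\label{sec:comp}

The explicit model replaces $\nabla f(x+\beta v)$ by $\nabla f(x)+\beta\nabla^2f(x)v$. Denote the implicit and explicit solutions with the same initial data by $(x^I,v^I)$ and $(x^E,v^E)$. Their global comparison in \cite[Theorem 3.8]{Adly} assumes an interior stop. For strongly convex functions, finite length can replace that assumption. We use a Hessian-weighted distance, as in the uniqueness theory for rate-independent systems \cite{MT}.

\begin{proposition}
Let $f\in C^2(\Hc)$ be strongly convex, with a Hessian that is Lipschitz on bounded sets. Fix the initial data and $\bar\beta>0$. There is $c>0$ such that
$$
\sup_{t\ge0}\bigl(\norm{x^I(t)-x^E(t)}+\norm{v^I(t)-v^E(t)}\bigr)\le c\beta^2\qquad(0\le\beta\le\bar\beta).
$$
In particular, the two limits differ by at most $c\beta^2$, whether or not the trajectories stop.
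\end{proposition}

\begin{proof}
The explicit model has a unique global strong solution \cite[Proposition 3.2]{Adly}. Pairing its equation with $v^E$ gives $\frac d{dt}\bigl(f(x^E)+\frac12\norm{v^E}^2\bigr)\le-r\norm{v^E}$. Together with Theorem~\ref{thm:known}, this bounds the lengths and speeds of both trajectories uniformly in $\beta$.

Set $X=x^I-x^E$, $V=\dot X$, and $S=\nabla^2f(x^E)$. The two smooth forces differ by $SX+\beta SV+R$, where
$$
R=\nabla f(x^I+\beta v^I)-\nabla f(x^E)-S(X+\beta v^I),\qquad
\norm R\le c\bigl(\norm X^2+\beta^2\norm{v^I}^2\bigr).
$$
The function $W=\norm V^2+\ip{SX}X$ is locally Lipschitz and controls $\norm X^2+\norm V^2$. By monotonicity of $\partial\phi$,
$$
\dot W\le c\norm{v^E}\norm X^2+2\norm R\norm V\le c\bigl(\norm{v^I}+\norm{v^E}\bigr)(W+\beta^4).
$$
The last step uses $\norm V\le\norm{v^I}+\norm{v^E}$ and $2\beta^2\norm V\le\beta^4+W$. Since $W(0)=0$ and the lengths are bounded, Gronwall's inequality gives $W\le c\beta^4$.
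\end{proof}

\section{Finite Convergence of the Proximal Algorithm}\label{sec:disc}

For a step size $h>0$, the algorithm of \cite[Section 4]{Adly} is
\begin{equation}\label{eq:alg}
(1+h\gamma)v_{k+1}-v_k+h\xi_{k+1}+h\nabla f(x_k+\beta v_k)=0,\qquad x_{k+1}=x_k+hv_{k+1},
\end{equation}
with $\xi_{k+1}\in\partial\phi(v_{k+1})$. That paper proves finite length under a step-size restriction, and finite convergence under the interior condition. The discrete counterpart of $Q$ is $Q_h(\theta)=A_0+\theta A_1+\theta^2A_2$, where
$$
A_0=\Id-h\beta A,\qquad A_2=(1+h\gamma)\Id,\qquad A_1=h^2A-A_0-A_2 .
$$

\begin{theorem}
Let $\phi=\sigma_C$, and let $(x_k)$ be a solution of \eqref{eq:alg} with finite length and limit $x_\infty$. Suppose that $\nabla f$ has a Fr\'echet derivative $A$ at $x_\infty$, and define $p$ and $K$ as before. Then either $(x_k)$ is eventually constant, or $Q_h(\theta)z\in K^\circ$ for some $\theta\in[0,1]$ and $z\in K\setminus\{0\}$. In particular, $(x_k)$ is eventually constant if
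\begin{equation}\label{eq:Uh}
\lambda>0,\qquad h\beta\lambda<1,\qquad\sqrt{1+h\gamma}<\sqrt{1-h\beta\lambda}+h\sqrt\lambda
\end{equation}
for $\lambda=\ip{An}n$ and every unit vector $n\in K$.
\end{theorem}

\begin{proof}
Set $w_k=x_\infty-x_k$ and $\ell_k=h\sum_{j>k}\norm{v_j}$, and suppose that $\ell_k>0$ for all $k$. By \eqref{eq:alg}, $\xi_k\to p$, so $p\in C$. The proof of \eqref{eq:cone} applies to $w_k$ and $\ell_k$. Hence convex combinations of the vectors $w_k/\ell_k$, with indices tending to infinity, have all their weak cluster points in $K\setminus\{0\}$. Since $hv_k=w_{k-1}-w_k$,
\begin{equation}\label{eq:rec}
A_0w_{k-1}+A_1w_k+A_2w_{k+1}+o(\ell_{k-1})=h^2(\xi_{k+1}-p)\in K^\circ .
\end{equation}
If $\liminf\ell_k/\ell_{k-1}=0$, divide by $\ell_{k-1}$ and take a weak limit along a suitable subsequence. This gives the conclusion with $\theta=0$.

Otherwise, $\log\ell_k$ has bounded increments. For a fixed integer $N\geq1$, let
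$$
d_k=\frac1{2N+1}\sum_{|j-k|\le N}\log\ell_j-\frac12\bigl(\log\ell_{k-N}+\log\ell_{k+N}\bigr).
$$
This expression vanishes when $\log\ell_j$ is affine in $j$. It is therefore a fixed linear combination of second differences, and its partial sums in $k$ are bounded. Hence we can choose $k\ge2N$ with $d_k\ge-1$. Put
$$
\theta_N=(\ell_{k+N}/\ell_{k-N})^{1/(2N)},\qquad b_j=\theta_N^{-j}\ell_j,\qquad
\Sigma=\sum_{|j-k|\le N}b_j,\qquad z_N=\frac1\Sigma\sum_{|j-k|\le N}\theta_N^{-j}w_j .
$$
The numbers $\theta_N\in(0,1]$ stay away from zero, and the ratios of consecutive $b_j$ are bounded above and below uniformly in $N$. We have $b_{k-N}=b_{k+N}$, and the arithmetic-geometric mean inequality gives $\Sigma\ge(2N+1)e^{-1}b_{k\pm N}$.

Multiply \eqref{eq:rec} at index $j$ by $\theta_N^{1-j}/\Sigma$ and sum over $|j-k|<N$. The end terms are $O(1/N)$, so $\dist(Q_h(\theta_N)z_N,K^\circ)\to0$ as $N\to\infty$. A subsequence with $\theta_N\to\theta$ and $z_N\rightharpoonup z$ proves the alternative.

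Finally, assume \eqref{eq:Uh}, and set $a=\sqrt{1+h\gamma}$ and $b=\sqrt{1-h\beta\lambda}$. For $\theta\in[0,1]$,
$$
\ip{Q_h(\theta)n}n=(a\theta-b)^2+\theta\bigl[h^2\lambda-(a-b)^2\bigr]>0 .
$$
This excludes the second case.
\end{proof}

\begin{remark}
The last inequality in \eqref{eq:Uh} cannot be weakened. If it alone fails, the polynomial just displayed has a root $\theta\in(0,b/a]$. Then $x_k=-p/\lambda-\theta^kn$ solves \eqref{eq:alg} for $f=\frac\lambda2\norm\cdot^2$.
\end{remark}

\section{Conclusion}

On the boundary of the friction set, finite-time stabilization is governed by the linearized dynamics in the normal directions. Underdamping in those directions is sufficient at every point and necessary at regular points. For strongly convex functions, it gives the optimal range of $(\gamma,\beta)$ and an a priori bound on the stopping time.

Three questions are not settled here. At a corner of a fixed set $C$, we do not prove that \eqref{eq:crit} produces a trajectory that never stops. We do not know the optimal dependence on $P/r$ in \eqref{eq:bound}. Finally, Section~\ref{sec:comp} compares the trajectories and limits of the two Hessian-driven models, but not their stopping times.

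\appendix
\section{Construction of a Trajectory That Never Stops}\label{app}

We complete the proof of Theorem~\ref{thm:exact} by the Lyapunov--Perron method. The vector field is not smooth at the equilibrium. We show that, near the expected orbit, the time-one map is nevertheless a small Lipschitz perturbation of a linear map.

Translate so that $\bar x=0$, and set $A=\nabla^2f(0)$ and $D=\gamma\Id+\beta A$. Let $\mu'\le\mu$ be the two real roots in the statement. We have $\mu>0$: their product is negative if $\lambda<0$, and their sum is positive otherwise.

Let $C'=C_0+\kappa\B$ coincide with $C$ near $p$, and now set $g=\sigma_{C'}-\ip p\cdot$. This function is nonnegative, Lipschitz, and positively homogeneous. Moreover, $g(n)=0$ and $g-\kappa\norm\cdot$ is convex. For $Z=(x,v)$, consider
\begin{equation}\label{eq:loc}
\dot x=v,\qquad\dot v+\eta=F(Z),\qquad\eta\in\partial g(v),
\end{equation}
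where $F(Z)=-\gamma v-\nabla f(x+\beta v)-p=-Ax-Dv+R(Z)$. The remainder $R$ vanishes at $0$ and is $O(\rho)$-Lipschitz on the ball of radius $\rho$.

System \eqref{eq:loc} is a locally Lipschitz perturbation of a maximally monotone evolution equation, and $Z\equiv0$ is a solution. Thus small initial data give unique strong solutions on $[0,1]$ \cite[Chapter III]{Brezis}. By monotonicity, they satisfy $\norm{Z_1(t)-Z_2(t)}\le c\norm{Z_1(0)-Z_2(0)}$. Let $\Psi$ be the time-one map, and set $Z_*=(-n,\mu n)$. Below, $\rho>0$ is small and the constants do not depend on it.

\paragraph{Step 1: an approximate orbit.}
Let $\tilde Z=(\tilde x,\tilde v)=\rho e^{-\mu t}Z_*$, and let $Z$ be the solution starting from $\rho Z_*$. The vector
$$
\zeta=-A\tilde x-D\tilde v-\dot{\tilde v}=\rho e^{-\mu t}Q(\mu)n
$$
is orthogonal to $n$. Since $p-\kappa n+\kappa\B\subseteq C'$, we have $\dist(p+\zeta,C')\le\norm\zeta^2/(2\kappa)$. Using $g(\tilde v)=0$, we get
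$$
\ip{\zeta-\eta}{v-\tilde v}\le\ip\zeta v-g(v)\le\dist(p+\zeta,C')\norm v\le c\rho^3 .
$$
Now $\dot v-\dot{\tilde v}=F(Z)-F(\tilde Z)+R(\tilde Z)+\zeta-\eta$. Hence $\frac d{dt}\norm{Z-\tilde Z}^2\le c\norm{Z-\tilde Z}^2+c\rho^3$, and
\begin{equation}\label{eq:defect}
\norm{Z(t)-\rho e^{-\mu t}Z_*}\le c\rho^{3/2}\qquad(0\le t\le1).
\end{equation}

\paragraph{Step 2: linearization of the time-one map.}
Let $\Pi$ be the orthogonal projection of $\Hc\times\Hc$ onto $\Hc\times\R n$. On this subspace define
$$
\mathcal G(X,an)=\bigl(an,\,-[\ip{AX}n+(\gamma+\beta\lambda)a]\,n\bigr),
$$
and put $\mathcal L=e^{\mathcal G}\Pi$. We claim that
\begin{equation}\label{eq:lip}
\Psi-\mathcal L\ \text{ is $c\rho^{1/16}$-Lipschitz on }\ U_\rho=\{Z:\norm{Z-\rho Z_*}\le\rho^{5/4}\}.
\end{equation}
Take two solutions starting in $U_\rho$, at distance $\Delta$ from each other. Set $(X,V)=Z_1-Z_2$, which is $O(\Delta)$ on $[0,1]$. By \eqref{eq:defect},
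\begin{equation}\label{eq:near}
\norm{Z_i(t)-\rho e^{-\mu t}Z_*}\le c\rho^{5/4}\qquad(0\le t\le1).
\end{equation}
Thus $s_i=\norm{v_i}$ lies between $\rho/c$ and $c\rho$, and $u_i=v_i/s_i$ satisfies $\norm{u_i-n}\le c\rho^{1/4}$.

Convexity of $g-\kappa\norm\cdot$ gives $\ip{\eta_1-\eta_2}V\ge\kappa\ip{u_1-u_2}V=\frac\kappa2(s_1+s_2)\norm{u_1-u_2}^2$. Therefore
\begin{equation}\label{eq:V}
\tfrac d{dt}\norm V^2+\kappa(s_1+s_2)\norm{u_1-u_2}^2\le c\Delta^2 .
\end{equation}
We also have $\frac d{dt}g(v_i)\le\frac12\norm{F(Z_i)}^2-\frac12\norm{\eta_i}^2$ and $g(v_i(0))\le c\rho^{5/4}$. Integration over $[0,1]$ gives
\begin{equation}\label{eq:L2}
\norm{u_1-u_2}_{L^2}\le c\rho^{-1/2}\Delta,\qquad\norm{\eta_i}_{L^2}\le c\rho^{5/8}.
\end{equation}

Let $a=s_1-s_2$. Since $a=\ip V{v_1+v_2}/(s_1+s_2)$, we have $|a-\ip Vn|\le c\rho^{1/4}\Delta$. Moreover,
\begin{align}
V-an&=a(u_1-n)+s_2(u_1-u_2),\label{eq:Van}\\
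\dot a&=\ip{F(Z_1)-F(Z_2)}{u_1}+\ip{F(Z_2)}{u_1-u_2}-g(u_1)+g(u_2).\notag
\end{align}
By homogeneity $\eta_i\in\partial g(u_i)$, so $|g(u_1)-g(u_2)|\le(\norm{\eta_1}+\norm{\eta_2})\norm{u_1-u_2}$. With \eqref{eq:L2}, these relations give
$$
\norm{\dot X-an}_{L^1}+\norm{\dot a+\ip{AX}n+(\gamma+\beta\lambda)a}_{L^1}\le c\rho^{1/8}\Delta .
$$
By variation of constants,
\begin{equation}\label{eq:voc}
\norm{(X(1),a(1)n)-\mathcal L(X(0),V(0))}\le c\rho^{1/8}\Delta .
\end{equation}

It remains to estimate $V(1)-a(1)n$. The function $W=\norm V^2-a^2=s_1s_2\norm{u_1-u_2}^2$ satisfies $\int_0^1W\le c\rho\Delta^2$. From \eqref{eq:V} and the estimate on $\dot a$,
$$
W(1)\le W(t)+c\Delta^2(1-t+\rho^{1/8})\qquad(0\le t\le1).
$$
Averaging over $t\in[1-\rho^{1/2},1]$ gives $W(1)\le c\rho^{1/8}\Delta^2$. By \eqref{eq:Van}, $\norm{V(1)-a(1)n}\le c\rho^{1/16}\Delta$. Together with \eqref{eq:voc}, this proves \eqref{eq:lip}.

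\paragraph{Step 3: an exact orbit.}
The range of $\mathcal G$ lies in the plane $\R n\times\R n$, on which its eigenvalues are $-\mu$ and $-\mu'$. Hence $e^{-\mathcal G}$ has spectral radius $e^\mu$, and $\norm{e^{-j\mathcal G}}\le c\,e^{9\mu j/8}$ for $j\ge0$. This includes the critical case $\mu=\mu'$.

Consider the Banach space of sequences $b=(b_k)_{k\ge0}$ in $\Hc\times\Hc$ with finite norm $|b|=\sup_ke^{5\mu k/4}\norm{b_k}$. With $b_{-1}=0$, the formula
$$
(\mathcal Sb)_k=(\Id-\Pi)b_{k-1}-\sum_{j\ge k}e^{-(j+1-k)\mathcal G}\Pi b_j
$$
defines a bounded operator on this space, and $(\mathcal Sb)_{k+1}=\mathcal L(\mathcal Sb)_k+b_k$.

Set $\rho_k=\rho e^{-\mu k}$. If $|d|\le\rho^{5/4}$, then $\rho_kZ_*+d_k\in U_{\rho_k}$ for all $k$, and we define
$$
\mathcal N(d)_k=\Psi(\rho_kZ_*+d_k)-\rho_{k+1}Z_*-\mathcal Ld_k .
$$
By \eqref{eq:defect}, $|\mathcal N(0)|\le c\rho^{3/2}$. By \eqref{eq:lip}, $\mathcal N$ is $c\rho^{1/16}$-Lipschitz. For small $\rho$, the map $\mathcal S\mathcal N$ is therefore a contraction of the ball $\{|d|\le\rho^{5/4}\}$ into itself. Its fixed point satisfies $\Psi(\rho_kZ_*+d_k)=\rho_{k+1}Z_*+d_{k+1}$. In view of \eqref{eq:near}, we obtain a global solution of \eqref{eq:loc} with
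$$
Z(t)=\rho e^{-\mu t}Z_*+O(e^{-5\mu t/4}).
$$

This solution has finite length and satisfies \eqref{eq:reduced}, so the proof of Lemma~\ref{lem:smooth} applies and gives $\delta(t)\to0$. For almost every large $t$, the point $\xi=p+\eta$ then lies in an open set on which $C$ and $C'$ coincide. Hence $\xi\in C$ and $v\in N_{C'}(\xi)=N_C(\xi)$, that is, $\xi\in\partial\sigma_C(v)$. After a shift of time, $Z$ is the required trajectory of \eqref{IH}.\qed

\end{document}
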